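\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Large deviations and dependent roots]{Sums of random polynomials: large deviations and dependent roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke and Reddy found the limiting distribution of the zeros of a sum of a fixed number of independent monic polynomials of degree $n$ with iid roots. We strengthen their law of large numbers to a full large deviation principle at speed $n$, for all root distributions with finite moments of every order. We also remove the independence assumption from the law of large numbers. If the empirical measures of the roots converge together with their logarithmic moments, it is enough that the joint law of all the roots have relative entropy $O(n)$ with respect to iid samples from some fixed distribution. The order $O(n)$ is optimal. The proofs combine an approximate version of Borel's lemma on vanishing sums with a covering argument.
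\end{abstract}

\maketitle

\section{Introduction}

Consider a sum of several monic polynomials of large degree. At most points of the plane one expects the sum to be about as large as its largest term, and when this is so, the distribution of its zeros can be read off from the summands. The identity $(z^n-1)+(z^n+1)=2z^n$ shows that the expectation can be completely wrong.

\begin{question}\label{q:main}
How unlikely is it that the zeros of a sum of random polynomials are far from their typical distribution? How much randomness does the typical behavior require?
\end{question}

For polynomials with independent and identically distributed (iid) roots, the typical distribution was identified by O'Rourke and Reddy \cite{OR}, and in greater generality by Kraus, Michelen and O'Rourke \cite{KMO}. Such polynomials have otherwise been studied mainly through their derivatives; see \cite{AMP,ANP,BLR,Kab,PR,Zhu}. For polynomials with Gaussian coefficients, large deviations of the zeros occur at speed $n^2$ \cite{ZZ}. We answer the first part of Question \ref{q:main} with a large deviation principle at speed $n$, and the second with a condition on relative entropy.

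\subsection{Main results}

Let $\mathcal P(\C)$ be the space of all Borel probability measures on $\C$, with the weak topology. Let $\mathcal M_{\log}$ consist of the positive measures $\alpha$ of mass at most one with $\int\log(2+|x|)\dd\alpha(x)<\infty$, and put $\mathcal P_{\log}:=\mathcal M_{\log}\cap\mathcal P(\C)$. For measures in $\mathcal M_{\log}$ we write
\[
U_\alpha(z):=\int\log|z-x|\dd\alpha(x),\qquad
\alpha_1\vee\dots\vee\alpha_m:=\frac1{2\pi}\Delta\max_{1\le k\le m}U_{\alpha_k},
\]
with the distributional Laplacian. The latter is a probability measure if $\alpha_1$ is one (Lemma \ref{lem:pot}). The relative entropy of two probability measures is $H(\alpha\mid\mu):=\int\log\frac{\mathrm d\alpha}{\mathrm d\mu}\dd\alpha$, or $+\infty$ if the density does not exist.

The integer $m\ge2$ is fixed throughout. For $n\ge2$ we consider polynomials
\begin{equation}\label{eq:model}
p_{n,k}(z):=\prod_{i=1}^{n_k}(z-X_{i,k}),\qquad 1\le k\le m,
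\end{equation}
with random roots and deterministic degrees $1\le n_k\le n_1=n$. Let $z_1^{(n)},\dots,z_n^{(n)}$ be the zeros of $s_n:=\sum_kp_{n,k}$, and set
\[
\rho_n:=\frac1n\sum_{i=1}^n\delta_{z_i^{(n)}},\qquad
L_{n,k}:=\frac1n\sum_{i=1}^{n_k}\delta_{X_{i,k}}.
\]

\begin{theorem}[Large deviations]\label{thm:ldp}
Let $\mu_1,\dots,\mu_m\in\mathcal P(\C)$ have finite moments of every order. Suppose that $n_1=\dots=n_m=n$, that the $X_{i,k}$ are independent, and that $X_{i,k}$ has law $\mu_k$. Define
\[
\mathcal I(\sigma):=\inf\Big\{\sum_{k=1}^mH(\alpha_k\mid\mu_k):\ \alpha_1,\dots,\alpha_m\in\mathcal P_{\log},\ \alpha_1\vee\dots\vee\alpha_m=\sigma\Big\},
\]
where $\inf\emptyset=+\infty$. Then $\mathcal I$ has compact sublevel sets in $\mathcal P(\C)$ and vanishes only at $\mu_1\vee\dots\vee\mu_m$, and for every Borel set $G\subset\mathcal P(\C)$,
\[
-\inf_{G^\circ}\mathcal I\le\liminf_{n\to\infty}\frac1n\log\Prob(\rho_n\in G)\le\limsup_{n\to\infty}\frac1n\log\Prob(\rho_n\in G)\le-\inf_{\overline G}\mathcal I.
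\]
\end{theorem}

In particular, $\rho_n$ lies outside a given neighborhood of $\mu_1\vee\dots\vee\mu_m$ with exponentially small probability. The theorem applies to all compactly supported laws, however singular.

\begin{example}\label{ex:two}
Let $m=2$ and $\mu_1=\mu_2=\frac12(\delta_1+\delta_{-1})$. The measure $\chi:=\delta_1\vee\delta_{-1}$ is the standard Cauchy law on the imaginary axis \cite{OR}. For $0\le a\le b\le1$, removing the common part of the two potentials gives
\[
\big(a\delta_1+(1-a)\delta_{-1}\big)\vee\big(b\delta_1+(1-b)\delta_{-1}\big)=a\delta_1+(1-b)\delta_{-1}+(b-a)\chi.
\]
With $\Lambda(x):=\log2+x\log x+(1-x)\log(1-x)$, we obtain
\[
\mathcal I\big(x\delta_1+y\delta_{-1}+(1-x-y)\chi\big)=\Lambda(x)+\Lambda(y),\qquad x,y\ge0,\quad x+y\le1,
\]
and $\mathcal I=+\infty$ at all other measures.
\end{example}

We now allow the roots to be dependent, both within each polynomial and between polynomials. Write $\jb x:=(1+|x|^2)^{1/2}$, and let
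\[
[x,y]:=\frac{|x-y|}{\jb x\jb y}\le1
\]
be the chordal metric, which extends to the Riemann sphere.

\begin{definition}
A measure $\nu\in\mathcal P(\C)$ is \emph{H\"older} if there are $C,a>0$ such that $\nu(\{y:[x,y]\le r\})\le Cr^a$ for all $x\in\C$ and $r>0$.
\end{definition}

Let $\mathcal C_{\log}$ be the set of continuous $f:\C\to\mathbb R$ for which $f(x)/\log(2+|x|)$ is bounded.

\begin{theorem}[Dependent roots]\label{thm:dep}
Let the roots in \eqref{eq:model}, which may depend on $n$, have joint law $Q_n$ on $\C^N$, where $N:=n_1+\dots+n_m$. Suppose there are deterministic $\mu_1,\dots,\mu_m\in\mathcal M_{\log}$ such that
\begin{equation}\label{eq:conv}
\int f\dd L_{n,k}\longrightarrow\int f\dd\mu_k\qquad(f\in\mathcal C_{\log},\ 1\le k\le m)
\end{equation}
in probability. Suppose also that at least one of the following holds:
\begin{enumerate}[{\rm(a)}]
\item $H(Q_n\mid\nu^{\otimes N})=O(n)$ for some fixed $\nu\in\mathcal P(\C)$;
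\item $H(Q_n\mid\nu^{\otimes N})=o(n^2)$ for some fixed H\"older $\nu\in\mathcal P(\C)$;
\item each $\mu_k$ is carried by a Borel polar set, for instance a countable set.
\end{enumerate}
Then $\rho_n\to\mu_1\vee\dots\vee\mu_m$ weakly in probability. The convergence is almost sure if \eqref{eq:conv} holds almost surely and either {\rm(c)} holds or $Q_n\le e^{O(n)}\nu^{\otimes N}$ for some fixed $\nu\in\mathcal P(\C)$.
\end{theorem}

Under (c) the polynomials may be deterministic.

\begin{example}
Draw $mn$ iid points from $\nu$ and, after looking at them, deal them into $m$ groups of $n$ by any measurable rule, keeping their order within each group. There are at most $m^{mn}$ possible deals, so $Q_n\le m^{mn}\nu^{\otimes mn}$ and (a) holds.

Next, let the roots of the $m$ polynomials be independent $n$-point determinantal processes whose orthogonal projection kernels with respect to $\nu$ are at most $Cn$ on the diagonal. By Hadamard's inequality each process has density at most $(Cn)^n/n!\le(Ce)^n$, so (a) holds again. This includes sums of characteristic polynomials of independent Haar unitary matrices.
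\end{example}

\begin{remark}\label{rem:sharp}
The orders in (a) and (b) are optimal. Take $m=2$ and $n_1=n_2=n$. Let $\omega$ be uniform on the unit circle and $\omega_M$ uniform on the $2M$-th roots of unity.

Given $a_n\to\infty$, choose $M_1<M_2<\cdots$ with $a_n\ge2\log(2^{j+1}e)$ for $n\ge M_j$, and put $\nu:=\sum_{j\ge1}2^{-j}\omega_{M_j}$. For $n=M_j$, list the roots of $z^n-1$ and of $z^n+1$ in independent uniformly random orders. For $M_j<n<M_{j+1}$, take all roots iid from $\omega_{M_j}$. In both cases $Q_n\le(2^{j+1}e)^{2n}\nu^{\otimes2n}$, so the entropy is at most $a_nn$. Condition \eqref{eq:conv} holds with $\mu_1=\mu_2=\omega$, yet $\rho_{M_j}=\delta_0$.

Given $c>0$, instead rotate each root of $z^n-1$ and of $z^n+1$ through an independent angle, uniform on $[-\pi e^{-cn},\pi e^{-cn}]$. Then $H(Q_n\mid\omega^{\otimes2n})=2cn^2$, and again $\mu_1=\mu_2=\omega$. On $|z|=e^{-c/2}$ we have $s_n(z)=2z^n+O(ne^{-cn})$. By Rouch\'e's theorem, all zeros of $s_n$ lie inside this circle for large $n$.
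\end{remark}

Our last result is an exponential bound for finite $n$ which is uniform over all root distributions in a given disk.

\begin{theorem}\label{thm:uniform}
There is a constant $C$, depending only on $m$, with the following property. Let the $X_{i,k}$ be independent, and let $X_{i,k}$ have law $\mu_k$ supported in $\{|x|\le R\}$. For every $n\ge2$ and $t\ge0$, with probability at least $1-e^{-t}$,
\[
\Big|\int\varphi\dd\rho_n-\int\varphi\dd(L_{n,1}\vee\dots\vee L_{n,m})\Big|\le CR^2\|\Delta\varphi\|_\infty\frac{t+\log n}{n}
\]
simultaneously for all smooth $\varphi$ supported in $\{|z|<R\}$.
\end{theorem}

\subsection{Comparison to earlier work}

The main theorems of \cite{OR} give $\rho_n\to\mu_1\vee\dots\vee\mu_m$ in probability for independent roots with compactly supported laws, assuming that all but one of the laws are not supported on a circle, or that their potentials are suitably distinct. The closest later result is \cite[Theorem 1.4]{KMO}, which proves convergence in probability for independent roots with non-degenerate laws $\nu_k\in\mathcal P_{\log}$ and degrees satisfying $n_k/n\to c_k$. Both are special cases of Theorem \ref{thm:dep}(a): take $\mu_k=c_k\nu_k$ and $\nu=\frac1m\sum_k\nu_k$, so that $Q_n\le m^{mn}\nu^{\otimes N}$. We know of no earlier large deviation principle for these sums. Laws without a logarithmic moment, which are the subject of \cite[Theorem 1.6]{KMO}, are not covered by our limit theorems.

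From \cite{OR} we take the comparison of $\log|s_n|$ with $\max_k\log|p_{n,k}|$, as well as the roots of unity example behind Remark \ref{rem:sharp}. In \cite{OR,KMO} cancellation is excluded by showing that, at a given point, the summands are unlikely to have comparable moduli. This cannot give an exponential bound. In Example \ref{ex:two} the two polynomials coincide with probability of order $n^{-1/2}$, so a proof of Theorem \ref{thm:ldp} has to distinguish their sum from their difference.

We treat polynomials with clustered roots deterministically and the others probabilistically. Related divisions of cases have been used for derivatives of random polynomials: Angst, Nguyen and Poly \cite{ANP} treat discrete laws separately, and Zhu \cite{Zhu} separates laws carried by polar sets from the rest. Our deterministic lemma is an approximate analogue of the theorems on vanishing sums of Borel \cite{Borel} and of Brownawell and Masser \cite{BM}. It uses Borel's device of dividing by one term and differentiating, which Nazarov \cite{Naz} applied quantitatively to exponential polynomials. The doubling of the sample in Section \ref{sec:spread} is borrowed from Vapnik and Chervonenkis \cite{VC}.

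\subsection{Notation}

We write $\lambda$ for planar Lebesgue measure, $B(R):=\{|z|<R\}$ and $\Omega:=\{|z|\le2\}$. Also $u_+:=\max(u,0)$ and $\log_+u:=(\log u)_+$. Zeros are counted with multiplicity. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms, and $\deg0:=0$. Degree is subadditive under sums and products, and $\deg(f'/f)\le2\deg f$. For a nonzero rational function $r=c\prod_i(z-a_i)/\prod_j(z-b_j)$, put
\[
\|r\|:=|c|\prod_i\jb{a_i}\Big/\prod_j\jb{b_j}.
\]
For a nonzero polynomial $f$ with leading coefficient $c_f$, put
\[
T_R(f):=\sum_{f(x)=0}\log_+\frac{|x|}{R}.
\]
This is nonincreasing in $R$, and Jensen's formula reads
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|f(Re^{i\theta})|\dd\theta=\log|c_f|+(\deg f)\log R+T_R(f).
\end{equation}

\subsection{Overview of the proofs and outline of the paper}

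We measure the cancellation in the sum, and the contribution of large roots, by
\[
D_n(z):=\log\frac{\sum_k|p_{n,k}(z)|}{|s_n(z)|}\ge0,\qquad T_R:=\sum_{k=1}^mT_R(p_{n,k}).
\]
The following estimate for $D_n$ is the core of the paper. It makes no assumption on the laws.

\begin{theorem}\label{thm:main}
There is a constant $C_m$, depending only on $m$, for which the following holds. Let $\mu_1,\dots,\mu_m\in\mathcal P(\C)$, let the $X_{i,k}$ be independent, and let $X_{i,k}$ have law $\mu_k$. Allow each $p_{n,k}$ in \eqref{eq:model} to be multiplied by a deterministic positive number, which may depend on $n$ and $k$.
\begin{enumerate}[{\rm(i)}]
\item For all $n\ge2$, $R>0$ and $\tau,t\ge0$,
\[
\Prob\Big(T_R\le\tau,\ \int_{B(R)}(D_n-C_m\tau)_+\dd\lambda>C_mR^2(t+\log n)\Big)\le e^{-t}.
\]
\item For fixed $R,\eps>0$, the events
\[
\mathcal E_n(R,\eps):=\Big\{T_R\le\eps n,\ \int_{B(R)}(D_n-C_m\eps n)_+\dd\lambda>\eps n\Big\}
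\]
satisfy $\frac1n\log\Prob(\mathcal E_n(R,\eps))\to-\infty$. If all the $\mu_k$ are H\"older, then $\Prob(\mathcal E_n(R,\eps))\le e^{-cn^2}$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{theorem}

Section \ref{sec:core} proves Theorem \ref{thm:main}, and Section \ref{sec:results} derives the main results. Appendix \ref{app} collects some elementary facts about rational functions. We will also need two properties of potentials, the first of which appears in \cite{KMO}.

\begin{lemma}\label{lem:pot}
\begin{enumerate}[{\rm(a)}]
\item If $\alpha_1\in\mathcal P_{\log}$ and $\alpha_2,\dots,\alpha_m\in\mathcal M_{\log}$, then $\alpha_1\vee\dots\vee\alpha_m\in\mathcal P(\C)$.
\item Let $\alpha^{(n)},\alpha\in\mathcal M_{\log}$, and suppose $\int f\dd\alpha^{(n)}\to\int f\dd\alpha$ for each $f\in\mathcal C_{\log}$. Then $U_{\alpha^{(n)}}\to U_\alpha$ in $L^1(B(r))$ for every $r$. For random $\alpha^{(n)}$, the same implication holds in probability and almost surely.
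\end{enumerate}
\end{lemma}

\begin{proof}
The function $U:=\max_kU_{\alpha_k}$ is subharmonic and satisfies $U_{\alpha_1}\le U\le\log(1+|z|)+O(1)$. The mean of $U_{\alpha_1}$ over $|z|=R$ is at least $\log R$, so that of $U$ is $\log R+O(1)$ as $R\to\infty$. By Jensen's formula, $\frac1{2\pi}\Delta U$ has mass one.

For (b), replace the kernel $\log|z-x|$ by $\log\max(|z-x|,\eps)$. This changes each potential by at most $\pi\eps^2/2$ in $L^1(\lambda)$. The modified potentials converge at each $z$ and are $\eps^{-1}$-Lipschitz, so they converge uniformly on $B(r)$. Now let $\eps\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:core}

\subsection{Preliminary results}

Throughout this section and the appendix, the integers $n,d$ and the real numbers $\delta,h$ satisfy
\begin{equation}\label{eq:param}
n,d\ge2,\qquad 0<\delta\le\tfrac12,\qquad h\ge d\log(1/\delta)+\log n.
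\end{equation}
Thus each of $8$, $n$, $d$ and $\delta^{-d}$ is at most $e^h$. We put
\[
\eta:=e^{-Kh},\qquad\kappa:=\eta^2e^{-12h},
\]
where $K\ge1$ depends only on $m$ and will be fixed in Lemma \ref{lem:clustered}.

\begin{definition}
A finite set $S\subset\C$ is \emph{separated} if $\prod_{y\in S\setminus\{x\}}[x,y]\ge\eta$ for every $x\in S$. A nonzero polynomial is \emph{spread} if it vanishes on a separated set of $d$ points, and \emph{clustered} otherwise. A polynomial $q$ \emph{cancels} $p$ if the set
\[
E(p,q):=\{z\in B(1):|p(z)+q(z)|<\kappa|p(z)|\}
\]
has measure at least $\pi\delta$.
\end{definition}

Since $[x,y]\le1$, subsets of a separated set are separated, and distinct points of a separated set are at chordal distance at least $\eta$.

\begin{lemma}\label{lem:fekete}
If $p$ is nonconstant and clustered, there are $a_1,\dots,a_\ell\in\C$, with $1\le\ell<d$, such that $\prod_l[x,a_l]\le\eta$ for every zero $x$ of $p$.
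\end{lemma}

\begin{proof}
If $p$ has fewer than $d$ distinct zeros, take all of them. Otherwise choose zeros $a_1,\dots,a_d$ maximizing $\prod_{i<l}[a_i,a_l]$, as in the definition of Fekete points. They are distinct and not separated, so after relabeling $\prod_{l<d}[a_d,a_l]<\eta$. By maximality, this product does not increase when $a_d$ is replaced by another zero.
\end{proof}

\begin{lemma}\label{lem:energy}
Along a sequence of parameters with $d\to\infty$ and $h=O(d)$, let $S$ be separated sets of at most $d$ points. If $\frac1d\sum_{y\in S}\delta_y\to\alpha$ weakly on the Riemann sphere, then
\[
\iint\log\frac1{[x,y]}\dd\alpha(x)\dd\alpha(y)<\infty.
\]
\end{lemma}

\begin{proof}
For each $M>0$ we have
\[
\frac1{d^2}\sum_{x,y\in S}\min\Big(M,\log\frac1{[x,y]}\Big)\le\frac{Kh+M}{d}.
\]
The truncated kernel is continuous. Pass to the limit, and then let $M\to\infty$.
\end{proof}

\subsection{A reduction}\label{sec:reduction}

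Theorem \ref{thm:main} rests on the next two lemmas, whose proofs are postponed to Sections \ref{sec:clustered} and \ref{sec:spread}.

\begin{lemma}[Clustered polynomials]\label{lem:clustered}
The constant $K=K(m)$ can be chosen so that the following holds. Let $p_1,\dots,p_\ell$, where $\ell\le m$, be nonconstant clustered polynomials of degree at most $n$, with positive leading coefficients and $T_1(p_k)\le h$. Then
\[
\sum_k|p_k|\le e^{Kh}\Big|\sum_kp_k\Big|
\]
on $\Omega$, outside finitely many disks whose radii sum to at most $K\delta$.
\end{lemma}

\begin{lemma}[Spread polynomials]\label{lem:spread}
Let $p$ have $n_0\le n$ iid roots with law $\nu\in\mathcal P(\C)$ and a deterministic nonzero leading coefficient. Let $q$ be a deterministic polynomial, and let $P$ be the probability that $p$ is spread and $q$ cancels $p$.
\begin{enumerate}[{\rm(i)}]
\item We always have $P\le5n\delta^{-1}2^{-d}$.
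\item Fix $\nu$, $\delta$ and $c>0$, and let $n\to\infty$ with $d\ge cn$ and $h=O(n)$. Then $\frac1n\log P\to-\infty$. If $\nu$ is H\"older, then $P\le e^{-c'n^2}$ for some $c'>0$ and all large $n$. Both bounds are uniform in $q$, $n_0$ and the leading coefficient.
\end{enumerate}
\end{lemma}

We apply them at all dyadic values of $\delta$. Given $\tau\ge0$ and integers $d_1,d_2,\ldots\ge2$, \emph{level $j$} refers to the parameters
\[
\delta=2^{-j},\qquad d=d_j,\qquad h=h_j:=\tau+jd_j+\log n,
\]
which satisfy \eqref{eq:param}. Call level $j$ \emph{bad} if, for these parameters, some $p_{n,k}$ is spread and is cancelled by $s_n-p_{n,k}$. The following statement is deterministic.

\begin{lemma}\label{lem:levels}
There is a constant $K_1=K_1(m)$ such that, if $T_1\le\tau$ and no level is bad, then
\begin{equation}\label{eq:levels}
\int_{B(1)}(D_n-K_1\tau)_+\dd\lambda\le2K_1^2\Big(\log n+\sum_{j\ge1}j2^{-j}d_j\Big).
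\end{equation}
\end{lemma}

\begin{proof}
Fix a level, and let $J$ be the set of $k$ for which $p_{n,k}$ is clustered. Outside a subset of $B(1)$ of measure at most $m\pi\delta$, we have $|p_{n,k}|\le\kappa^{-1}|s_n|$ for all $k\notin J$, and consequently $|\sum_{k\in J}p_{n,k}|\le(1+m\kappa^{-1})|s_n|$. By Lemma \ref{lem:clustered}, outside a further set of measure at most $\pi K^2\delta^2$,
\[
\sum_{k=1}^m|p_{n,k}|\le\big(m\kappa^{-1}+e^{Kh}(1+m\kappa^{-1})\big)|s_n|.
\]
Hence there is $K_1=K_1(m)\ge\pi$ such that $G_j:=\{z\in B(1):D_n(z)>K_1h_j\}$ has measure at most $K_12^{-j}$ for all $j\ge1$. The same bound holds for $G_0:=B(1)$. Almost every point of $B(1)$ lies in some $G_{j-1}\setminus G_j$, where the integrand in \eqref{eq:levels} is at most $K_1(jd_j+\log n)$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replace $p_{n,k}(z)$ by $p_{n,k}(Rz)$. The leading coefficients remain positive, H\"older laws remain H\"older, $T_R$ becomes $T_1$, and an integral over $B(R)$ becomes $R^2$ times an integral over $B(1)$. We apply Lemma \ref{lem:spread} to each rescaled polynomial, conditionally on the others.

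For (i), take $d_j:=2j+\lceil\log_2(5mne^t)\rceil$. The probability that some level is bad is at most $\sum_{j\ge1}5mn2^{j-d_j}\le e^{-t}$. The right side of \eqref{eq:levels} is at most $C_m(t+\log n)$ for a suitable $C_m\ge K_1$, which proves (i).

For (ii), take $\tau:=\eps n$ and
\begin{equation}\label{eq:choice}
d_j:=\lceil cn\rceil+1\quad(j\le j_0),\qquad d_j:=n+1\quad(j>j_0).
\end{equation}
Choose $c>0$ small and $j_0$ large, in terms of $m,R,\eps$, so that the right side of \eqref{eq:levels} is at most $\eps n/R^2$ for large $n$. No polynomial is spread at a level $j>j_0$, since its degree is less than $d_j$. Therefore, for large $n$ and every configuration of the roots,
\begin{equation}\label{eq:badlevel}
\mathcal E_n(R,\eps)\text{ occurs}\quad\Longrightarrow\quad\text{some level }j\le j_0\text{ is bad}.
\end{equation}
Lemma \ref{lem:spread}(ii) applies to each of these finitely many levels.
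\end{proof}

\subsection{Proof of Lemma \ref{lem:clustered}}\label{sec:clustered}

The logarithmic derivative of a clustered polynomial is very close to a rational function of low degree. We show that a sum of such polynomials can be small only if two of them have a ratio which is nearly of low degree. Those two can then be combined into a single term.

A statement holds \emph{$A$-nearly everywhere} ($A$-n.e.) if it holds on $\Omega$ outside finitely many open disks whose radii sum to at most $A\delta$. We write $\Log$ for the principal logarithm.

\begin{definition}
Let $A,b\ge1$, and let $f,g$ be nonzero rational functions.
\begin{itemize}
\item $f$ is \emph{$(A,b)$-tame} if $\deg f\le e^{Ah}$ and there is a rational function $v$ with $\deg v\le Ad$ and $|f'/f-v|\le e^{-bh}$ $A$-n.e.
\item $f$ and $g$ are \emph{$(A,b)$-linked}, through $r$, if $r$ is a nonzero rational function with $\deg r\le Ad$ and $|\Log(f/(rg))|\le e^{-bh}$ $A$-n.e.
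\item $f$ is \emph{$A$-normal} if it is a polynomial with positive leading coefficient and $T_{1+A\delta}(f)\le Ah$.
\end{itemize}
\end{definition}

These properties persist when $A$ is increased or $b$ is decreased. In this subsection, implied constants depend only on $A$ and on the number $\ell$ of terms, and ``n.e.'' means $O(1)$-nearly everywhere. It is essential that they do not depend on $b$. No constant depends on $n,d,\delta,h$.

\begin{lemma}\label{lem:borel}
For all $\ell\ge1$ and $A\ge1$ there is $A'=A'(\ell,A)\ge A$, and for each $b\ge1$ there is $C=C(\ell,A,b)\ge1$, with the following property. If $f_1,\dots,f_\ell$ are $(A,C)$-tame, then either two of them are $(A',b)$-linked, or $\sum_k|f_k|\le e^{Ch}|\sum_kf_k|$ $A'$-n.e.
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=1$ being trivial. Let $v_k$ be the approximant of $f_k'/f_k$. For $k<\ell$ put $r_k:=v_k-v_\ell$, so that $\deg r_k\le2Ad$ and
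\begin{equation}\label{eq:logder}
\Big|\frac{(f_k/f_\ell)'}{f_k/f_\ell}-r_k\Big|\le2e^{-Ch}\quad\text{n.e.}
\end{equation}
Let $A_1=O(1)$ be sufficiently large, and require $C\ge b+A_1$. Suppose that for some $k$ either $r_k=0$ or $\|r_k\|\le e^{-(b+A_1)h}$. Then \eqref{eq:logder} and Lemma \ref{lem:tools}(a),(c) show that $f_k$ and $f_\ell$ are $(A_1,b)$-linked through a constant, and we are done. By Lemma \ref{lem:tools}(a), we may therefore assume that all $r_k$ are nonzero and
\begin{equation}\label{eq:rlower}
|r_k|\ge e^{-(b+O(1))h}\quad\text{n.e.}
\end{equation}

The $\ell-1$ functions $r_kf_k$ are $(A_2,C)$-tame for some $A_2=O(1)$, with approximants $v_k+r_k'/r_k$. Let $\tilde A=O(1)$ and $\tilde C$ be the constants given by the induction hypothesis for $(\ell-1,A_2,b)$, and require $C\ge\tilde C$. If $r_kf_k$ and $r_lf_l$ are $(\tilde A,b)$-linked through $r$, then $f_k$ and $f_l$ are $(\tilde A+4A,b)$-linked through $rr_l/r_k$. Otherwise the induction hypothesis and \eqref{eq:rlower} give
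\[
\Big|\sum_{k<\ell}r_kf_k\Big|\ge e^{-(\tilde C+b+O(1))h}M\quad\text{n.e.},\qquad M:=\sum_{k<\ell}|f_k|.
\]
Put $F:=\sum_{k\le\ell}f_k$. By \eqref{eq:logder} and Lemma \ref{lem:tools}(b), applied to $F/f_\ell$,
\[
\Big|\sum_{k<\ell}r_kf_k\Big|\le\big|f_\ell\,(F/f_\ell)'\big|+2e^{-Ch}M\le e^{O(h)}|F|+2e^{-Ch}M\quad\text{n.e.}
\]
If $C-\tilde C-b$ is a sufficiently large constant, the last term can be absorbed, and $M\le e^{(\tilde C+b+O(1))h}|F|$ n.e. Since $\sum_{k\le\ell}|f_k|\le|F|+2M$, the second alternative follows for $C$ large enough. None of the bounds on degrees or exceptional sets involved $b$, so $A'$ can be chosen independently of $b$.
\end{proof}

The next lemma is where positivity of the leading coefficients is used.

\begin{lemma}\label{lem:merge}
For every $A\ge1$ there is $A'\ge A$ with the following property. Suppose that $\delta\le1/A'$ and $b\ge A'+1$. Let $f,g$ be $A$-normal and $(A,b)$-tame, and let them be $(A,b)$-linked through a function $r$ with $|\log\|r\||\le Ah$. Then $f+g$ is $A'$-normal and $(A',b-A')$-tame, and $|f|+|g|\le e^{A'h}|f+g|$ $A'$-n.e.
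\end{lemma}

\begin{proof}
The hypotheses are unchanged by $(f,g,r)\mapsto(g,f,1/r)$, so assume $\deg f\le\deg g$. Then $\deg(f+g)=\deg g$ and $c_{f+g}\ge c_g>0$.

Remove from $\Omega$ the exceptional disks of the link, and those of Lemma \ref{lem:tools}(a) for $r$ and, if it is nonzero, for $1+r$. On the remaining set $\Omega'$,
\begin{equation}\label{eq:ratio}
|r|\le e^{O(h)},\qquad|f/g-r|\le e^{-(b-O(1))h}.
\end{equation}
The removed radii sum to $O(\delta)$. So if $A'$ is large, $\Omega'$ contains a circle $\Gamma=\{|z|=R\}$ with $1+A\delta\le R\le1+O(\delta)$. By \eqref{eq:jensen}, the mean of $\log|1+f/g|$ over $\Gamma$ equals
\begin{equation}\label{eq:mean}
\log\frac{c_{f+g}}{c_g}+T_R(f+g)-T_R(g)\ \ge\ T_R(f+g)-Ah\ \ge\ -Ah.
\end{equation}
Hence $|1+f/g|\ge e^{-Ah}$ at some point of $\Gamma$. By \eqref{eq:ratio}, $|1+r|\ge\frac12e^{-Ah}$ at that point, again if $A'$ is large. Thus $1+r$ is nonzero, and two applications of Lemma \ref{lem:tools}(a) give first $\|1+r\|\ge e^{-O(h)}$ and then $|1+r|\ge e^{-O(h)}$ on all of $\Omega'$. We can now write
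\[
f+g=g(1+r)(1+w),\qquad w:=\frac{f/g-r}{1+r},
\]
with $|w|\le e^{-(b-O(1))h}\le\frac12$ on $\Omega'$. Together with \eqref{eq:ratio}, this gives $|f|+|g|\le e^{O(h)}|f+g|$ on $\Omega'$.

Since $|1+f/g|\le e^{O(h)}$ on $\Gamma$, \eqref{eq:mean} also gives $T_R(f+g)=O(h)$, so $f+g$ is $A'$-normal. Finally,
\[
\frac{(f+g)'}{f+g}=\frac{g'}g+\frac{r'}{1+r}+\frac{w'}{1+w}.
\]
The middle term has degree at most $2Ad$. As $\deg w\le e^{O(h)}$, Lemma \ref{lem:tools}(b) bounds the last term by $e^{-(b-O(1))h}$ n.e. The tameness of $f+g$ follows from that of $g$.
\end{proof}

\begin{lemma}\label{lem:tame}
For all $\ell\ge1$ and $A\ge1$ there is $\Theta=\Theta(\ell,A)\ge1$ such that, if $f_1,\dots,f_\ell$ are $A$-normal and $(A,\Theta)$-tame, then $\sum_k|f_k|\le e^{\Theta h}|\sum_kf_k|$ $\Theta$-n.e.
\end{lemma}

\begin{proof}
We again use induction, starting from the trivial case $\ell=1$. Let $\Theta_0:=\Theta(\ell-1,A)$, and let $A_1:=A'(\ell,A)$ be given by Lemma \ref{lem:borel}. By Lemma \ref{lem:tools}(a), there is $A_2\ge A_1$, depending only on $A_1$ and $\Theta_0$, with the following property: if $f,g$ are $(A_1,1)$-linked through $r$ and $\|r\|<e^{-A_2h}$, then $|f|\le\frac12e^{-\Theta_0h}|g|$ $A_2$-n.e. Let $A_3$ be the constant that Lemma \ref{lem:merge} assigns to $A_2$, and put
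\[
\Theta_1:=\Theta(\ell-1,A_3),\qquad b:=A_3+\Theta_1,\qquad\Theta:=C(\ell,A,b)+3b+\Theta_0.
\]
If $\delta>1/A_3$, then $\Theta\delta>3$, and the conclusion is vacuous because $B(3)$ covers $\Omega$. So let $\delta\le1/A_3$. By Lemma \ref{lem:borel}, we may assume that $f_1$ and $f_2$ are $(A_1,b)$-linked through some $r$. Exchanging them if necessary, we may also assume that $\|r\|\le1$.

Suppose first that $\|r\|<e^{-A_2h}$. Then $|f_1|\le\frac12e^{-\Theta_0h}|f_2|$ $A_2$-n.e. By the induction hypothesis, $\sum_{k\ge2}|f_k|\le e^{\Theta_0h}|\sum_{k\ge2}f_k|$ $\Theta_0$-n.e. Where both inequalities hold, $|f_1|\le\frac12|\sum_{k\ge2}f_k|$, and hence $\sum_k|f_k|\le4e^{\Theta_0h}|\sum_kf_k|$.

In the remaining case $|\log\|r\||\le A_2h$. By Lemma \ref{lem:merge}, the $\ell-1$ polynomials $f_1+f_2,f_3,\dots,f_\ell$ are $A_3$-normal and $(A_3,\Theta_1)$-tame. That lemma and the induction hypothesis give
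\[
\sum_k|f_k|\le e^{A_3h}\Big(|f_1+f_2|+\sum_{k\ge3}|f_k|\Big)\le e^{bh}\Big|\sum_kf_k\Big|\quad b\text{-n.e.}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clustered}]
Set $K:=9+\max_{\ell\le m}\Theta(\ell,2)$. Each $p_k$ is $2$-normal. By Lemma \ref{lem:tame}, it suffices to show that each $p=p_k$ is $(2,K-9)$-tame.

Take $a_1,\dots,a_l$, with $l<d$, from Lemma \ref{lem:fekete}. Let $L(z):=\prod_i(z-a_i)/\jb{a_i}$, so that $\|L\|=1$ and $|L(x)|\le\eta\jb x^l$ at each zero $x$ of $p$. Define
\[
u_x(z):=\frac{L(x)(1+\bar xz)^l}{L(z)\jb x^{2l}},\qquad v(z):=\sum_{p(x)=0}\frac{1-u_x(z)}{z-x}.
\]
The polynomial $L\cdot(1-u_x)$ has degree at most $l$ and vanishes at $x$. Hence $Lv$ is a polynomial of degree less than $l$, and $\deg v\le d$.

Since $|1+\bar xz|\le\jb x\jb z$, we have $|u_x(z)|\le3^d\eta/|L(z)|$ on $\Omega$. Remove the disks of Lemma \ref{lem:cartan} for $L$ with $\gamma=\delta$, and the disks of radius $\delta/n$ about the zeros of $p$. On the rest of $\Omega$,
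\[
\Big|\frac{p'}p-v\Big|\le\sum_{p(x)=0}\frac{|u_x(z)|}{|z-x|}\le\frac{n^2}\delta\Big(\frac{90}\delta\Big)^d\eta\le n^2\delta^{-9d}\eta\le e^{-(K-9)h}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:spread}}\label{sec:spread}

For a finite set $S$, write $r_S(z):=\prod_{y\in S}(z-y)$. The main point is that, once the other roots are fixed, cancellation almost determines a separated set of roots, up to a number of possibilities which does not depend on $d$.

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $u\ne0$ and $q$ be polynomials, and let $0\le\ell\le d$. Let $\mathcal F$ be a family of separated sets $S$ of $\ell$ points such that $q$ cancels $ur_S$. Then there is $\mathcal F_0\subset\mathcal F$, with at most $2/\delta$ members, such that for every $S'\in\mathcal F$ there is $S\in\mathcal F_0$ with
\[
S'\subset\bigcup_{y\in S}V_y,\qquad V_y:=\{x\in\C:[x,y]\le\eta/3\}.
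\]
\end{lemma}

\begin{proof}
Write $E_S:=E(ur_S,q)$. Suppose that $M$ members of $\mathcal F$ have sets $E_S$ whose pairwise intersections have measure at most $\pi\delta^2/2$. Let $Y\ge M\delta$ be the mean over $B(1)$ of the sum of the indicators of these sets. By the Cauchy--Schwarz inequality, $Y^2\le Y+M^2\delta^2/2\le Y+Y^2/2$. Thus $Y\le2$ and $M\le2/\delta$. Let $\mathcal F_0$ be a maximal subfamily of this kind.

Let $S'\in\mathcal F\setminus\mathcal F_0$. There is $S\in\mathcal F_0$ with $\lambda(E_S\cap E_{S'})>\pi\delta^2/2$. On this intersection both $-q/(ur_S)$ and $-q/(ur_{S'})$ are within $\kappa\le\frac12$ of $1$. So the nonzero polynomial $w:=r_{S'}-r_S$ satisfies $|w|\le4\kappa|r_S|\le4\kappa3^d\|r_S\|$ there. The disks of Lemma \ref{lem:cartan} for $w$, with $\gamma=\delta/2$, have total area at most $\pi\delta^2/4$ and cannot cover the intersection. Therefore
\[
\|w\|\le4\kappa(180/\delta)^d\|r_S\|.
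\]
For $x\in S'$ we obtain
\[
\prod_{y\in S}[x,y]=\frac{|r_S(x)|}{\jb x^\ell\|r_S\|}=\frac{|w(x)|}{\jb x^\ell\|r_S\|}\le4\kappa(180/\delta)^d.
\]
If $y_0\in S$ is nearest to $x$, then $[x,y]\ge\frac12[y_0,y]$ for all $y\in S$. The product on the left is thus at least $2^{-d}\eta[x,y_0]$. Since $(360/\delta)^d\le\delta^{-10d}\le e^{10h}$, it follows that $[x,y_0]\le4e^{-2h}\eta\le\eta/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}(i)]
Dividing $p$ and $q$ by $c_p$, we may take $p$ monic. Let $X_1,\dots,X_{2n_0}$ be iid with law $\nu$, and let $J$ be an independent, uniformly random subset of $\{1,\dots,2n_0\}$ of size $n_0$. We realize $p$ as $\prod_{i\in J}(z-X_i)$ and condition on all the $X_i$.

If no $d$ of these points form a separated set, then $p$ is not spread. Otherwise fix a set $I$ of $d$ indices whose points are distinct and form a separated set. There are at most $2^{2n_0-d}$ choices of $J\setminus I$, and each determines the size of $J\cap I$. For a given choice, apply Lemma \ref{lem:cover} with $u=\prod_{i\in J\setminus I}(z-X_i)$ to those sets $\{X_i:i\in J\cap I\}$ for which $q$ cancels $p$. The points indexed by $I$ are at least $\eta$ apart, so the inclusion in that lemma forces $S'=S$. Hence there are at most $2/\delta$ such sets, and
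\[
P\le\frac2\delta\,2^{2n_0-d}\binom{2n_0}{n_0}^{-1}\le\frac{2(2n_0+1)}{\delta}\,2^{-d}\le5n\delta^{-1}2^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}(ii)]
There are at most $2^n$ choices for the indices of $d$ separated roots. Fix one, condition on the other roots, and apply Lemma \ref{lem:cover} with $\ell=d$. For separated $S$, the sets $V_y$, $y\in S$, are disjoint and have chordal diameter less than $\eta$. A separated set of $d$ points in their union therefore has exactly one point in each. As $d!\le d^d$,
\begin{equation}\label{eq:product}
P\le\frac{2^{n+1}}\delta\sup_S\prod_{y\in S}\big(d\,\nu(V_y)\big),
\end{equation}
where the supremum is over separated sets of $d$ points. Note that $\eta\le2^{-d}$. If $\nu$ is H\"older, the product is at most $(Cd2^{-ad})^d$, which gives the stated bound.

For general $\nu$, fix $\theta\in(0,1)$ and put $S^*:=\{y\in S:d\,\nu(V_y)\ge\theta\}$. We claim that for all large $n$, every $S$ in \eqref{eq:product} has $\#S^*\le d/2$. Given this, the inequality $a\le e^a$ bounds the product by
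\[
\theta^{d/2}\exp\Big(\sum_{y\in S^*}d\,\nu(V_y)\Big)\le(e\sqrt\theta)^d,
\]
and the lemma follows because $d\ge cn$ and $\theta$ is arbitrary.

Suppose that the claim fails for infinitely many $n$. For the offending sets, define
\[
f_n:=\sum_{y\in S^*}\frac{\mathbf 1_{V_y}}{d\,\nu(V_y)}.
\]
Then $0\le f_n\le1/\theta$ and $\int f_n\dd\nu>1/2$. Along a subsequence, $f_n$ converges weakly in $L^2(\nu)$ to some $f\ge0$ with $\int f\dd\nu\ge1/2$. Put $\alpha:=f\nu$. The diameters of the $V_y$ tend to zero, so $\frac1d\sum_{y\in S^*}\delta_y$ has the same weak limit on the sphere as $f_n\nu$, namely $\alpha$. By Lemma \ref{lem:energy}, $\log(1/[x,y])$ is integrable with respect to $\alpha\otimes\alpha$. In particular, the diagonal is a null set. The Cauchy--Schwarz inequality and $\log(1/\eta)\ge d\log2$ now give
\begin{align*}
\Big(\theta\int f_nf\dd\nu\Big)^2&\le\Big(\sum_{y\in S^*}\alpha(V_y)\Big)^2\le d\sum_{y\in S^*}\alpha(V_y)^2\\
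&\le\frac1{\log2}\iint_{[x,y]\le\eta}\log\frac1{[x,y]}\dd\alpha(x)\dd\alpha(y)\longrightarrow0.
\end{align*}
But $\int f_nf\dd\nu\to\int f^2\dd\nu>0$. This contradiction proves the claim.
\end{proof}

\section{Proof of main results}\label{sec:results}

The polynomials are again those of \eqref{eq:model}. Put $\hat\rho_n:=L_{n,1}\vee\dots\vee L_{n,m}$. Then
\[
\rho_n=\frac1{2\pi n}\Delta\log|s_n|,\qquad\hat\rho_n=\frac1{2\pi n}\Delta\max_k\log|p_{n,k}|,
\]
and $-D_n\le\log|s_n|-\max_k\log|p_{n,k}|\le\log m$. For smooth $\varphi$ supported in $B(r)$, it follows that
\begin{equation}\label{eq:compare}
\Big|\int\varphi\dd\rho_n-\int\varphi\dd\hat\rho_n\Big|\le\frac{\|\Delta\varphi\|_\infty}{2\pi n}\int_{B(r)}(D_n+\log m)\dd\lambda.
\end{equation}
Theorem \ref{thm:uniform} is now immediate from Theorem \ref{thm:main}(i) with $\tau=0$, since $T_R=0$ under its hypotheses.

For the other two theorems, choose smooth compactly supported functions $\varphi_1,\varphi_2,\dots$ which are uniformly dense among the continuous functions vanishing at infinity. The weak topology on $\mathcal P(\C)$ is induced by the metric
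\[
\dist(\alpha,\beta):=\sum_{l\ge1}2^{-l}\min\Big(1,\Big|\int\varphi_l\dd\alpha-\int\varphi_l\dd\beta\Big|\Big).
\]
By \eqref{eq:compare}, for each $\zeta>0$ there are $r,\eps>0$ such that, for large $n$, the bound $\int_{B(r)}D_n\dd\lambda\le(C_m\pi r^2+1)\eps n$ implies $\dist(\rho_n,\hat\rho_n)\le\zeta$. Consequently, for these $r,\eps$, for large $n$, and for every $R\ge r$,
\begin{equation}\label{eq:inclusion}
\{\dist(\rho_n,\hat\rho_n)>\zeta\}\subset\{T_R>\eps n\}\cup\mathcal E_n(R,\eps).
\end{equation}

\subsection{Proof of Theorem \ref{thm:ldp}}

A rate function is called \emph{good} if its sublevel sets are compact. We use the following form of Sanov's theorem.

\begin{theorem}[Wang, Wang and Wu \cite{WWW}]\label{thm:sanov}
Let $\mu$ be a probability measure on a complete separable metric space with metric $\varrho$. Suppose that $\int e^{a\varrho(x_0,x)}\dd\mu(x)<\infty$ for some $x_0$ and all $a>0$. Then the empirical measures of $n$ iid samples from $\mu$ satisfy the large deviation principle with speed $n$ and good rate function $H(\cdot\mid\mu)$, in the space of probability measures with finite first moment equipped with the Wasserstein metric $W_1$.
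\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Equip $\C$ with the complete metric $\varrho(x,y):=\log(1+|x-y|)$, which induces the usual topology. The associated Wasserstein space is $\mathcal P_{\log}$. It is Polish, and convergence in it implies convergence of the integrals of all functions in $\mathcal C_{\log}$ \cite[Theorems 6.9 and 6.18]{Villani}. The hypothesis of Theorem \ref{thm:sanov} says exactly that all moments are finite. By independence, $(L_{n,1},\dots,L_{n,m})$ therefore satisfies the large deviation principle in $\mathcal P_{\log}^m$ with good rate function $\sum_kH(\alpha_k\mid\mu_k)$; see \cite[Section 4.2]{DZ}.

By Lemma \ref{lem:pot}, the map $(\alpha_1,\dots,\alpha_m)\mapsto\alpha_1\vee\dots\vee\alpha_m$ is continuous from $\mathcal P_{\log}^m$ to $\mathcal P(\C)$. The contraction principle \cite[Theorem 4.2.1]{DZ} shows that $\hat\rho_n$ satisfies the large deviation principle with good rate function $\mathcal I$. The infimum defining $\mathcal I$ is attained whenever it is finite, so $\mathcal I$ vanishes only at $\mu_1\vee\dots\vee\mu_m$.

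By \cite[Theorem 4.2.13]{DZ}, the same principle holds for $\rho_n$ provided that
\begin{equation}\label{eq:equiv}
\frac1n\log\Prob\big(\dist(\rho_n,\hat\rho_n)>\zeta\big)\longrightarrow-\infty\qquad\text{for every }\zeta>0.
\end{equation}
Take $r,\eps$ as in \eqref{eq:inclusion}, and let $a>0$. By dominated convergence there is $R\ge r$ with $\prod_k\int\max(1,|x|/R)^a\dd\mu_k(x)\le2$. Markov's inequality then gives $\Prob(T_R>\eps n)\le2^ne^{-a\eps n}$. By \eqref{eq:inclusion} and Theorem \ref{thm:main}(ii), the upper limit of the left side of \eqref{eq:equiv} is at most $\log2-a\eps$. Letting $a\to\infty$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dep}}

We regard $\mathcal E_n(R,\eps)$ as a Borel subset of $\C^N$, so that it can be measured under both $Q_n$ and $\nu^{\otimes N}$.

\begin{proof}[Proof of Theorem \ref{thm:dep}]
Since $n_1=n$, the measure $\mu_1$ has mass one. By Lemma \ref{lem:pot}, $\hat\rho_n\to\mu_1\vee\dots\vee\mu_m$ in the same mode of convergence as \eqref{eq:conv}. Fix $\zeta>0$, take $r,\eps$ as in \eqref{eq:inclusion}, and choose $R\ge r$ with
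\[
\sum_k\int\log_+(|x|/R)\dd\mu_k(x)<\eps.
\]
By \eqref{eq:conv}, $T_R/n$ converges to the left side. It thus suffices to show that $\mathcal E_n:=\mathcal E_n(R,\eps)$ satisfies $Q_n(\mathcal E_n)\to0$ and, for the last assertion, that almost surely it occurs only finitely often.

Restricting relative entropy to the partition $\{\mathcal E_n,\mathcal E_n^c\}$ gives the standard inequality
\[
Q_n(\mathcal E_n)\le\frac{H(Q_n\mid\nu^{\otimes N})+\log2}{-\log\nu^{\otimes N}(\mathcal E_n)}.
\]
Apply Theorem \ref{thm:main}(ii) with all root laws equal to $\nu$. The denominator divided by $n$ tends to infinity, and if $\nu$ is H\"older the denominator is eventually at least $cn^2$. This settles (a) and (b). If $Q_n\le e^{O(n)}\nu^{\otimes N}$, then $\sum_nQ_n(\mathcal E_n)<\infty$, and the Borel--Cantelli lemma applies.

Now assume (c). Consider a realization, and a sequence of values of $n$, along which $L_{n,k}\to\mu_k$ weakly on the sphere for every $k$. Suppose that $\mathcal E_n$ occurs infinitely often along it. Rescale by $R$ as in Section \ref{sec:reduction}; this preserves polar sets. By \eqref{eq:choice} and \eqref{eq:badlevel}, there are a fixed $k$ and a fixed level, with $d\ge cn$ and $h=O(n)$, such that for infinitely many of these $n$ the polynomial $p_{n,k}$ vanishes on a separated set $S$ of $d$ points. We have $\frac1d\sum_{y\in S}\delta_y\le c^{-1}L_{n,k}$. Hence a subsequential limit of these measures is a probability measure $\alpha\le c^{-1}\mu_k$, and so it is carried by a polar set. Restrict $\alpha$ to a compact subset of this set with positive mass. Since $[x,y]\le|x-y|$, Lemma \ref{lem:energy} shows that the restriction has finite logarithmic energy. This contradicts the definition of a polar set \cite[Section 3.2]{Ransford}.

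The continuous functions on the sphere form a separable space and belong to $\mathcal C_{\log}$. So if \eqref{eq:conv} holds almost surely, the preceding paragraph applies almost surely to the full sequence. If it holds in probability, then every subsequence has a further subsequence to which the paragraph applies almost surely, and hence $Q_n(\mathcal E_n)\to0$.
\end{proof}

\appendix

\section{Deterministic tools}\label{app}

The first lemma is a normalized form of Cartan's estimate.

\begin{lemma}\label{lem:cartan}
Let $w\ne0$ be a polynomial of degree at most $\ell$, and let $0<\gamma\le1$. Then $|w(z)|\le\jb z^\ell\|w\|$ for all $z\in\C$. Moreover, $|w(z)|\ge(\gamma/30)^\ell\|w\|$ for all $z\in\Omega$ outside finitely many open disks whose radii sum to at most $\gamma$.
\end{lemma}

\begin{proof}
The upper bound follows from $|z-a|\le\jb z\jb a$. By Cartan's lemma \cite[Chapter I]{Levin} and $2e<6$, any points $a_1,\dots,a_l$ satisfy $\prod_i|z-a_i|\ge(\gamma/6)^l$ outside finitely many open disks whose radii sum to at most $\gamma$. Apply this to the zeros of $w$ with $|a|<4$, for which $\jb a\le5$. Every other zero satisfies $|z-a|/\jb a\ge(|a|-2)/(|a|+1)\ge2/5$ on $\Omega$.
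\end{proof}

The second lemma uses the parameters \eqref{eq:param} and the terminology of Section \ref{sec:clustered}.

\begin{lemma}\label{lem:tools}
Let $A\ge1$, and let $f$ be a rational function.
\begin{enumerate}[{\rm(a)}]
\item If $f\ne0$ and $\deg f\le Ad$, then $e^{-8Ah}\|f\|\le|f|\le e^{8Ah}\|f\|$ $2$-n.e.
\item If $\deg f\le e^{Ah}$, then $|f'|\le e^{(2A+2)h}|f|$ $1$-n.e.
\item If $f\ne0$ and $|f'/f|\le\eps$ $A$-n.e., then there is a constant $c\ne0$ such that $|\Log(f/c)|\le(4+\pi A)\eps$ $A$-n.e.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{lem:cartan} with $\gamma=\delta$ to the numerator and the denominator. Then use $\jb z\le3$ on $\Omega$ and $(90/\delta)^{Ad}\le\delta^{-8Ad}\le e^{8Ah}$.

For (b), we may assume $M:=\deg f\ge1$. There are at most $2M$ zeros and poles. Outside the disks of radius $\delta/(2M)$ about them, $|f'/f|\le4M^2/\delta\le e^{(2A+2)h}$.

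For (c), whenever two exceptional disks have closures that meet, replace them by one disk which contains both and whose radius is the sum of their radii. After finitely many steps the closures are disjoint. If the disks cover $\Omega$, there is nothing to prove. Otherwise fix $z_0\in\Omega$ outside them and put $c:=f(z_0)$. Join $z_0$ to any other such point $z$ by a segment. Replace each chord that the segment cuts from a disk by a boundary arc lying in $\Omega$, which is possible because a circle meets $\Omega$ in a connected set. The resulting path stays in $\Omega$, avoids the open disks, and has length at most $4+2\pi A\delta\le4+\pi A$. The integral of $f'/f$ along it is a logarithm of $f(z)/c$, and the principal logarithm has no larger modulus.
\end{proof}

\end{document}
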